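# Tight Bounds on Truthfulness for Electric Vehicle Charging under Joint Differential Privacy and Arbitrary Misreports

Claude

*Autonomous unpublished manuscript*

***Abstract*— Han, Topcu and Pappas bounded what a user can gain by manipulating a jointly differentially private mediator of electric vehicle (EV) charging. Their bound grows with the fleet and is never below the user's entire bill. We study the best possible bound under the same affine tariff. Consider $n\ge2$ users, $T\ge2$ time slots, price slope $\mu$, and demands at most $E_{\max}$. If demands and rate limits are both private and can both be misreported, the smallest worst-case gain under pure $\epsilon$-joint differential privacy is**

$$\Theta\Big(\mu E_{\max}^2\Big(1+\frac{\ln\min\{T,\,1+n\epsilon\}}{\epsilon}\Big)\Big),$$

**for every $\epsilon>0$ and every weight of the quadratic deviation penalty. The upper bound also holds in the original model, where only demands are private and manipulable. For that model and $\epsilon\le1$, we determine the optimum up to a constant for moderate penalties, and up to a factor $O(\ln^2T)$ for all penalties.**

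## I. Introduction

Electric vehicles (EVs) usually stay plugged in for longer than they need to charge. A mediator who knows each user's demand and rate limits can use this slack to move load into off-peak hours [7]. These specifications reveal when people travel and when they are at home, so the schedule should keep them private. The schedule also determines the electricity bills, so users should have little reason to falsify their specifications or to ignore their assignments.

Kearns et al. [16] linked the two requirements through *joint differential privacy*. Han, Topcu and Pappas [9] applied this notion to a charging game in which the price has slope $\mu$ in the load and deviations carry a quadratic penalty of weight $\lambda$. Their main theorem [9, Theorem 10] states that, under any $\epsilon$-jointly differentially private mediator with $\epsilon\in(0,1)$, a user who misreports his demand and then deviates gains at most
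$$\eta=\gamma+2\epsilon c_{\max}+\delta .$$
The term $\gamma$ decreases with $\lambda$. However, $c_{\max}\ge\mu nE_{\max}^2$, and $\delta$ is at least twice the user's bill, whatever the values of $\epsilon$ and $\lambda$. The theorem therefore leaves open whether manipulation can be limited to a small part of the bill.

Hale and Egerstedt [8] extended the approach to nonlinear programs, and Chen, Egerstedt and Wang [3] extended it to distributed aggregative optimization. Vanishing gains are known when the mediator privately computes an approximate equilibrium. Rogers and Roth [19] did this for large unweighted congestion games. Cummings et al. [5] obtained $\eta=\tilde O(\sqrt T\,n^{-1/3})$ for general $T$-dimensional aggregative games with finite action sets and influence $1/n$. Both results use approximate rather than pure privacy. Hsu et al. [14] and Huang and Zhu [15] obtain incentive guarantees by charging prices computed by the mechanism, whereas the tariff in [9] is fixed. We know of no matching upper and lower bounds for the charging game.

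*Contribution:* We keep the cost function of [9] and add no payments. We treat the *limited* model of [9], where only demands are private and manipulable, and a *full* model, where rate limits are as well. For $n,T\ge2$, let
$$K=\min\{T,1+n\epsilon\},\qquad \Gamma=1+\frac{\ln K}{\epsilon},\qquad N=\min\{n,1/\epsilon\}.\tag{1}$$
Theorem 16 gives the smallest gain that an $\epsilon$-jointly differentially private mediator can guarantee.

| Model | Range | Optimal gain divided by $\mu E_{\max}^2$ | Determined up to |
|---|---|---|---|
| full | all $\epsilon>0$, $\lambda\ge0$ | $\Gamma$ | a universal constant |
| limited | $\epsilon\le1$, $\lambda\le\mu\Gamma K^{1/3}$ | $\Gamma$ | a universal constant |
| limited | $\epsilon\le1$, all $\lambda\ge0$ | $\min\{N,\,N^2T\mu/\lambda\}$ | a factor $O(\ln^2T)$ |

These bounds are independent of the base price and stay bounded as the fleet grows. For comparison, take $E_{\max}=1$ and $\mu=1/n$, fix $T$, $\lambda>0$ and $\epsilon<1$, and let $n$ grow. The worst-case bound of [9] does not tend to zero, and the rate of [5] for its broader class of games is about $n^{-1/3}$. The optimal gain is $\Theta(\ln T/(\epsilon n))$ in the full model. In the limited model it is $T/(\lambda\epsilon^2n^2)$, up to a factor $O(\ln^2T)$.

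Our main mechanism computes a variant of a logit equilibrium [18] at a randomly perturbed base price. It uses objective perturbation [2], [17], a shifted entropy regularizer as in [1], and the billboard argument [13], [19]. The new observation is that a user's response can be smoothed so that its Jacobian has trace $O(\epsilon)$, while his perceived prices are distorted by only $O(\ln(1+K)/\epsilon)$. Truthfulness then follows from a pathwise sensitivity bound instead of the privacy inequality, so the size of the bill never enters.

*Paper organization:* Section II defines the game. Section III gives the mechanism and proves its privacy, truthfulness and accuracy. Section IV proves the lower bounds and ends with the main theorem.

## II. Mediator induced EV charging game

### A. Notation

We write $\|\cdot\|_p$ for the $\ell_p$-norm, $\|\cdot\|$ for $\|\cdot\|_2$, $\mathbf 1$ for the all-ones vector, and $e_t$ for the $t$-th unit vector. The order $\preceq$ and the positive part $(\cdot)_+$ are element-wise. For $v\in\mathbb R^T$, let $v(S)=\sum_{t\in S}v_t$ and $\operatorname{osc}(v)=\max_tv_t-\min_tv_t$. Subtracting the midpoint of the range of $v$ shows that
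$$v^\top z\le\tfrac12\operatorname{osc}(v)\,\|z\|_1\qquad\text{whenever }\mathbf 1^\top z=0.\tag{2}$$
The distribution $\mathrm{Lap}(\tau)$ has density $e^{-|w|/\tau}/(2\tau)$.

### B. Charging with a mediator

The *specification* of user $i$ is $s_i=(E_i,\bar r_i)$, consisting of a demand and a vector of rate limits $\bar r_i\in\mathbb R_+^T$. All specifications, true or reported, satisfy $0\le E_i\le\min\{E_{\max},\mathbf 1^\top\bar r_i\}$. The feasible charging profiles form the set
$$\mathcal C(s_i)=\{y:\ 0\preceq y\preceq\bar r_i,\ \mathbf 1^\top y=E_i\}.$$

A *mechanism* $M$ maps reports $s=(s_1,\dots,s_n)$ to a random schedule $r=(r_1,\dots,r_n)$ with $r_i\in\mathcal C(s_i)$. We write $x=\sum_jr_j$ for the load and $x^{-i}=x-r_i$ for the load of the other users. If user $i$ actually charges $y$, his cost is, as in [9],
$$c(i,y,r)=\big[\mu(x^{-i}+y)+\bar p\big]^\top y+\lambda\|y-r_i\|^2 .\tag{3}$$
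The parameters $\mu>0$, $\lambda\ge0$ and $\bar p\in\mathbb R^T_+$ are public.

### C. Truthfulness and joint differential privacy

A user first submits a report and then applies a *policy*. This is a measurable map $f_i$ from schedules to his true feasible set $\mathcal C(s_i)$ (compare [9, Definition 8]). The policy may depend on the whole schedule.

**Assumption 1** (Misreport models)**.** *In the* limited *model, the rate limits are public, and an allowed change of $s_i$ alters only $E_i$. In the* full *model, $s_i$ may be changed to any specification.*

**Definition 2** (Approximate truthfulness)**.** A mechanism $M$ is *$\eta$-truthful* if, for all $s$, all $i$, all allowed changes $s_i'$, and all policies $f_i$,
$$\mathbb E_{r\sim M(s)}[c(i,r_i,r)]\le\mathbb E_{r'\sim M(s_i',s_{-i})}[c(i,f_i(r'),r')]+\eta .$$

In the limited model this is the conclusion of [9, Theorem 10]: truthful behavior is an $\eta$-approximate equilibrium.

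**Definition 3** (Joint differential privacy [16])**.** A mechanism $M$ is *$\epsilon$-jointly differentially private* ($\epsilon$-JDP) if, for all $s$, all $i$, all allowed changes $s_i'$, and all measurable $\mathcal R$,
$$\mathbb P(M_{-i}(s)\in\mathcal R)\le e^\epsilon\,\mathbb P(M_{-i}(s_i',s_{-i})\in\mathcal R).$$
Here $M_{-i}$ lists the profiles of all users except $i$.

**Definition 4** (Optimal truthfulness)**.** Fix $n,T,\epsilon,\mu,\lambda,E_{\max}$. Let $\eta_{\rm lim}$ be the infimum of all $\eta$ such that, for every $\bar p$, some mechanism is $\epsilon$-JDP and $\eta$-truthful in the limited model. Define $\eta_{\rm full}$ likewise for the full model.

Both requirements are stronger in the full model, so $\eta_{\rm lim}\le\eta_{\rm full}$.

*Remark 5.* A bound independent of $\bar p$ cannot hold for every private mechanism. Filling each user's most expensive slots first is $0$-JDP. Yet if $\bar p=(0,P)$, a lone user with specification $(E_{\max},E_{\max}\mathbf 1)$ gains $PE_{\max}-2\lambda E_{\max}^2$ by moving to the first slot.

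*Normalization.* Unless stated otherwise, we measure energy in units of $E_{\max}$ and cost in units of $\mu E_{\max}^2$. Then $E_i\le1$, and (3) becomes
$$c(i,y,r)=(b+x^{-i}+y)^\top y+\kappa\|y-r_i\|^2,\qquad b=\frac{\bar p}{\mu E_{\max}},\quad\kappa=\frac\lambda\mu .$$
For two schedules $r,r'$ and any $y$, expanding gives the following identity for the gain $G=c(i,r_i,r)-c(i,y,r')$:
$$G=(b+x+y)^\top(r_i-y)-(x'^{-i}-x^{-i})^\top y-\kappa\|y-r_i'\|^2 .\tag{4}$$

## III. A jointly differentially private charging mechanism

We first describe the mechanism and prove that it is private. Two further lemmas then lead to the truthfulness theorem.

### A. The mechanism and its privacy

---

**Algorithm 1** Perturbed equilibrium charging mechanism.

**Input:** reports $s$, base price $b$, privacy level $\epsilon>0$, and a public real parameter $L\in[1,T]$.

**Output:** a schedule $r$.

Set $\tau=4/\epsilon$. Number the slots so that $b_1\le\dots\le b_T$.

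1) Trim each user's rate limits. For $t=1,\dots,T$, set
$$u_{it}=\min\Big\{\bar r_{it},\ 1,\ L-\sum_{t'<t}u_{it'}\Big\}.$$
Let $\mathcal D_i=\{y:0\preceq y\preceq u_i,\ \mathbf 1^\top y=E_i\}$ and
$$H_i(y)=\sum_{t:\,u_{it}>0}\int_0^{y_t}\tau\ln(1+Lz/u_{it})\,dz .$$

2) Draw $w_1,\dots,w_T$ independently from $\mathrm{Lap}(\tau)$.

3) Return the minimizer over $\mathcal D_1\times\dots\times\mathcal D_n$ of
$$\tfrac12\Big\|b+w+\sum_ir_i\Big\|^2+\sum_iH_i(r_i).$$

---

We have $\mathbf 1^\top u_i=\min\{L,\sum_t\min\{\bar r_{it},1\}\}\ge E_i$, so $\mathcal D_i$ is a nonempty subset of $\mathcal C(s_i)$. The two sets are equal when $L=T$. Neither $u_i$ nor $H_i$ depends on $E_i$. The program in step 3 is strictly convex, and all statements below concern its exact minimizer.

Let $g_i(y)$ have entries $\tau\ln(1+Ly_t/u_{it})$, with entry $0$ where $u_{it}=0$. On $\mathcal D_i$ these entries lie in $[0,\tau\ln(1+L)]$. Define the *response* of user $i$ to a price $q\in\mathbb R^T$ by
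$$\rho_i(q)=\arg\min_{y\in\mathcal D_i}\ q^\top y+H_i(y).$$
A point $r_i\in\mathcal D_i$ equals $\rho_i(q)$ if and only if
$$(q+g_i(r_i))^\top(y-r_i)\ge0\qquad\text{for all }y\in\mathcal D_i.\tag{5}$$
The first-order conditions of step 3 therefore say that the output satisfies
$$r_i=\rho_i(q)\ \text{ for all }i,\qquad q=b+w+x.\tag{6}$$

The response has an explicit form. Write $[v]=\min\{\max\{v,0\},\tau\ln(1+L)\}$ for $v\in\mathbb R$. Then
$$\rho_i(q)_t=\frac{u_{it}}L\Big(e^{[\theta-q_t]/\tau}-1\Big),\tag{7}$$
where the *threshold* $\theta$ is any number for which the entries sum to $E_i$. Such a $\theta$ exists because the sum is continuous in $\theta$ and attains both $0$ and $\mathbf 1^\top u_i$.

To verify (7), call its right side $r_{it}$ and consider a slot with $u_{it}>0$. The number $q_t+g_i(r_i)_t=q_t+[\theta-q_t]$ exceeds $\theta$ only if $r_{it}=0$, and it is below $\theta$ only if $r_{it}=u_{it}$. This gives (5).

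**Lemma 6.** *Each response map $\rho=\rho_i$ has the following properties.*

1) *It is Lipschitz, and $(q'-q)^\top(\rho(q')-\rho(q))\le0$ for all $q,q'$.*
2) *If $S=\{t:q_t'-q_t\ge\zeta\}$ for some $\zeta\in\mathbb R$, then $\rho(q')(S)\le\rho(q)(S)$.*
3) *For almost every $q$, the matrix $J(q)=-D\rho(q)$ is symmetric and positive semidefinite, and $\operatorname{tr}J(q)\le2/\tau$.*

*Proof:* Drop the index $i$. Let $r=\rho(q)$ and $r'=\rho(q')$, with thresholds $\theta$ and $\theta'$.

1) Where $u_t>0$, the $t$-th entry of $g$ has derivative $\tau/(y_t+u_t/L)\ge\tau/2$. Adding (5) for $q$ and for $q'$ gives
$$-(q'-q)^\top(r'-r)\ge(g(r')-g(r))^\top(r'-r)\ge\tfrac\tau2\|r'-r\|^2 .$$
Both claims follow.

2) If $\theta'-\theta\le\zeta$, then (7) gives $r'_t\le r_t$ for all $t\in S$. Otherwise it gives $r'_t\ge r_t$ for all $t\notin S$. This suffices, because $r$ and $r'$ have the same sum.

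3) The minimizer is unique, so $\rho$ is the gradient of the concave function $q\mapsto\min_{y\in\mathcal D}(q^\top y+H(y))$. Since $\rho$ is Lipschitz, its derivative exists and is symmetric and negative semidefinite almost everywhere.

Take $q'=q-he_t$ with $h>0$. If $\theta'\ge\theta$, no entry other than the $t$-th decreases, so $r'_t\le r_t$. If $\theta'<\theta$, then $[\theta'-q'_t]\le[\theta-q_t]+h$. In both cases
$$r'_t+u_t/L\le e^{h/\tau}(r_t+u_t/L).$$
Letting $h\downarrow0$ gives $J_{tt}\le(r_t+u_t/L)/\tau$. Now sum over $t$, using $\mathbf 1^\top r\le1$ and $\mathbf 1^\top u\le L$. ■

The trace bound does not depend on $T$ or on the specification. It controls the Jacobian in the change of variables used for objective perturbation [2], [17].

**Theorem 7** (Privacy)**.** *For every $\epsilon>0$ and $L\in[1,T]$, Algorithm 1 is $\epsilon$-JDP in the full model.*

*Proof:* Define $W(q)=q-b-\sum_j\rho_j(q)$. By Lemma 6, $W$ is Lipschitz and
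$$(W(q')-W(q))^\top(q'-q)\ge\|q'-q\|^2 .$$
By (6), for every $w$ the resulting price satisfies $W(q)=w$. Thus $W$ is a bi-Lipschitz bijection of $\mathbb R^T$. By the change of variables formula for Lipschitz maps [6, Ch. 3], the price $q$ has density
$$(2\tau)^{-T}\exp\big(-\|W(q)\|_1/\tau\big)\,\det\Big(I+\sum_jJ_j(q)\Big).$$

Change the specification of user $i$, and mark the new quantities by primes. Since $\|W(q)-W'(q)\|_1=\|\rho_i(q)-\rho_i'(q)\|_1\le2$, the exponential changes by a factor of at most $e^{2/\tau}$.

The symmetric matrix $A=I+\sum_{j\ne i}J_j(q)$ has all eigenvalues at least $1$. Hence, for almost every $q$,
$$\frac{\det(A+J_i)}{\det(A+J_i')}\le\det(I+A^{-1/2}J_iA^{-1/2})\le e^{\operatorname{tr}(A^{-1}J_i)}\le e^{\operatorname{tr}J_i}\le e^{2/\tau}.$$
The ratio of the two densities is therefore at most $e^{4/\tau}=e^\epsilon$. Finally, $(r_j)_{j\ne i}=(\rho_j(q))_{j\ne i}$ is the same function of $q$ under both inputs. ■

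### B. Approximate truthfulness

The next lemma bounds the effect of a report when the noise is held fixed. Related comparative statics for congestion games and polymatroids appear in [4], [11].

**Lemma 8.** *Let $r$ and $r'$ be the outputs of Algorithm 1 on $s$ and $(s_i',s_{-i})$, with the same $w$. Then*
$$\|x'^{-i}-x^{-i}\|\le\|r_i'-r_i\|.$$
*If $s_i$ and $s_i'$ have the same rate limits, then also $\|r_i'-r_i\|_1=|E_i'-E_i|$.*

*Proof:* Put $v=x'^{-i}-x^{-i}$. By (6), the price change is $\Delta=q'-q=v+r_i'-r_i$. Summing part 1 of Lemma 6 over $j\neq i$ gives $\Delta^\top v\le0$. Thus $\|v\|^2\le\|r_i'-r_i\|\,\|v\|$, which is the first claim.

For the second claim, assume by symmetry that $E_i'\ge E_i$. It suffices to show $r_i'\succeq r_i$. Suppose that $r'_{it}<r_{it}$, and let $\theta,\theta'$ be the thresholds of user $i$. By (7), $\Delta_t>\theta'-\theta$.

Let $S=\{t':\Delta_{t'}\ge\Delta_t\}$. By (7), no entry of $r_i$ in $S$ increases, so $r_i'(S)<r_i(S)$. Part 2 of Lemma 6 gives $r_j'(S)\le r_j(S)$ for $j\ne i$. Hence $\Delta(S)<0$. This is impossible, because $S$ indexes the largest entries of $\Delta$ and $\mathbf 1^\top\Delta=E_i'-E_i\ge0$. ■

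Trimming costs little, because a small fleet cannot congest many slots at once.

**Lemma 9.** *Let $x\succeq0$ with $\mathbf 1^\top x\le n$. For every $y\in\mathcal C(s_i)$ there is $\tilde y\in\mathcal D_i$ with $(b+x)^\top(\tilde y-y)\le n/L$.*

*Proof:* Write $u=u_i$ and $h=\mathbf 1^\top(y-u)_+\le1$. If $h=0$, take $\tilde y=y$.

Otherwise, any slot with $y_t>u_t$ has $u_t<\min\{\bar r_{it},1\}$, so step 1 has exhausted the budget $L$ by slot $t$. Hence $\mathbf 1^\top u=L$, and every slot in the support of $u$ has base price at most $b_t$.

Put $v=(u-y)_+$. Then $\mathbf 1^\top v=L-E_i+h\ge L-1+h\ge Lh$, so
$$\tilde y=y-(y-u)_++\frac h{\mathbf 1^\top v}\,v$$
lies in $\mathcal D_i$. Energy has moved only to slots with no higher base price, so $b^\top\tilde y\le b^\top y$. Since $v\preceq\mathbf 1$, we also have $x^\top(\tilde y-y)\le x^\top v/L\le n/L$. ■

**Theorem 10** (Approximate truthfulness)**.** *Let $\epsilon>0$. In the original units, Algorithm 1 has the following guarantees.*

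1) *For every $L\in[1,T]$ and $\lambda\ge0$, it is $\eta$-truthful in the full model with*
$$\eta=\mu E_{\max}^2\Big(2+\frac{12(1+\ln L)}\epsilon+\frac nL\Big).$$
*The term $n/L$ can be omitted when $L=T$.*

2) *For $L=T$ and $\lambda>0$, it is also $\eta$-truthful in the limited model with*
$$\eta=\frac{\mu^2E_{\max}^2T}\lambda\Big(1+\frac{6(2+\ln T)}\epsilon\Big)^2 .$$

*Proof:* Work in normalized units. Run the algorithm with the same $w$ on the true and the false report, obtaining $r$ and $r'$. Let $y=f_i(r')\in\mathcal C(s_i)$. We must bound the expectation of $G$ in (4). Below, $u_i$, $\mathcal D_i$ and $g_i$ refer to the true specification. By (5) and (6),
$$(b+x)^\top(r_i-v)\le(g_i(r_i)+w)^\top(v-r_i)\qquad\text{for all }v\in\mathcal D_i.\tag{8}$$

1) We have $y^\top(r_i-y)\le\|r_i\|^2/4\le1/4$. Lemma 8 gives $|(x'^{-i}-x^{-i})^\top y|\le\|r_i'-r_i\|\le\sqrt2$. Hence $G\le2+(b+x)^\top(r_i-y)$.

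Every $v\in\mathcal D_i$ satisfies
$$|w^\top v|\le Z:=\tau\ln L+\sum_tu_{it}\,(|w_t|-\tau\ln L)_+ .$$
Each positive part has mean $\tau/L$, so $\mathbb EZ\le\tau(1+\ln L)$. Take $\tilde y$ from Lemma 9 and apply (8) with $v=\tilde y$. This gives
$$G\le2+n/L+\tau\ln(1+L)+2Z .$$
If $L=T$, take $\tilde y=y$ and omit $n/L$. The claim follows from $\ln(1+L)\le1+\ln L$ and $\tau=4/\epsilon$.

2) Let $z=y-r_i'$. By Lemma 8, $\|r_i'-r_i\|_1=|\mathbf 1^\top z|\le\|z\|_1$. Therefore
$$\|y-r_i\|_1\le2\|z\|_1,\qquad|(x'^{-i}-x^{-i})^\top y|\le\|z\|_1 .\tag{9}$$
Put $\beta=\tau\ln(1+T)+2\|w\|_\infty$, so that $\operatorname{osc}(g_i(r_i)+w)\le\beta$. Since $y\in\mathcal D_i$, combining (4), (8), (2) and (9) gives
$$\begin{aligned}G&\le(g_i(r_i)+w-y)^\top(y-r_i)+\|z\|_1-\kappa\|z\|^2\\&\le(\beta+2)\|z\|_1-\frac\kappa T\|z\|_1^2\ \le\ \frac{T(\beta+2)^2}{4\kappa}.\end{aligned}$$

The variable $\|w\|_\infty/\tau$ is the maximum of $T$ independent standard exponentials. Its mean is $\sum_{k\le T}1/k\le1+\ln T$ and its variance is $\sum_{k\le T}1/k^2\le2$. Its second moment is thus at most $(2+\ln T)^2$. By Minkowski's inequality,
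$$(\mathbb E\beta^2)^{1/2}\le12(2+\ln T)/\epsilon,\tag{10}$$
and a second application, to $\beta+2$, completes the proof. ■

When $n<1/\epsilon$, we use a simpler rule. The *greedy mechanism* fills each user's slots up to his rate limits, in a fixed order of nondecreasing base price, until his demand is met.

**Proposition 11.** *The greedy mechanism is $0$-JDP. In normalized units, it is $n$-truthful in the full model. If $\kappa>0$, it is also $(n^2T/\kappa)$-truthful in the limited model.*

*Proof:* Each profile depends only on its owner's report. This gives privacy and $x'^{-i}=x^{-i}$. Since $b^\top r_i\le b^\top y$, identity (4) yields
$$G\le(x+y)^\top(r_i-y)-\kappa\|z\|^2,\qquad z=y-r_i'.$$
The first term equals $x^\top r_i-(x^{-i}+y)^\top y\le n$.

In the limited model the greedy profile is monotone in the demand, so (9) holds. As $\operatorname{osc}(x+y)\le2n$, we get $G\le2n\|z\|_1-\kappa\|z\|_1^2/T\le n^2T/\kappa$. ■

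### C. Suboptimality of the schedule

Consider the valley-filling objective [7] with base load $\bar p/\mu$. Algorithm 1 approximates its optimal load with an error that does not grow with $n$. The proof is a proximity argument in the spirit of [12].

**Proposition 12.** *Let $r^*$ minimize $\|\bar p/\mu+\sum_ir_i\|^2$ over $\prod_i\mathcal C(s_i)$, and let $x^*$ be its load. In the original units, Algorithm 1 with $L=T$ satisfies*
$$\mathbb E\|x-x^*\|_\infty\le12(T-1)(2+\ln T)\,E_{\max}/\epsilon .$$

*Proof:* Normalize, let $\Delta=x-x^*$, and let $\beta$ be as in (10). Suppose that two consecutive entries of $\Delta$, in sorted order, differ by more than $\beta$. Let $S$ index the entries above this gap.

Since $\mathbf 1^\top\Delta=0$, we have $\Delta(S)>0$, so $r_i(S)>r_i^*(S)$ for some $i$. Choose $t\in S$ and $t'\notin S$ with $r_{it}>r^*_{it}$ and $r_{it'}<r^*_{it'}$.

A small transfer from $t$ to $t'$ is feasible at $r_i$, so (8) gives $(b+x)_t-(b+x)_{t'}\le\beta$. The reverse transfer is feasible at $r_i^*$, so optimality gives $(b+x^*)_t\ge(b+x^*)_{t'}$. Hence $\Delta_t-\Delta_{t'}\le\beta$, a contradiction.

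Thus $\|\Delta\|_\infty\le\operatorname{osc}(\Delta)\le(T-1)\beta$, and (10) applies. ■

## IV. Limits of truthfulness under joint differential privacy

This section proves three lower bounds and combines them with Section III. Throughout, $n,T\ge2$, and $K,\Gamma,N$ are given by (1). The lemmas use normalized units. Users not mentioned have zero demand, and rate limits not mentioned are zero. All deviations use constant policies, so the bounds also hold when a user sees only his own assignment.

### A. Three lower bounds

We use the following consequence of Definition 3. If the demands of $\ell$ users other than user 1 change, then the expectation of any nonnegative function of $r_1$ changes by a factor of at most $e^{\ell\epsilon}$.

The first bound is a packing argument in the style of [10]. A private mediator cannot direct a user to a few empty slots hidden among many occupied ones.

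**Lemma 13.** *Let $k=\lfloor K^{1/3}\rfloor$ and $a=\lfloor\ln K/(12\epsilon)\rfloor$. If $a\ge1$, then for every $\alpha\in(0,1]$,*
$$\eta_{\rm full}\ge\frac{\alpha a}4-\alpha^2,\qquad\eta_{\rm lim}\ge\frac{\alpha a}4-\frac{(1+2\kappa)\alpha^2}k .$$

*Proof:* Let $m=k+1$. If $k=1$, then $km=2\le T$. Otherwise $km\le k^3\le T$. Using $\ln K\le3(K^{1/3}-1)$, we also have
$$kma\le\frac{K^{2/3}\ln K}{6\epsilon}\le\frac{K-1}{2\epsilon}\le\frac n2\le n-1 .$$

Take $b=0$ and disjoint blocks $B_1,\dots,B_k$ of $m$ slots each. Attach to each of these slots $t$ a group of $a$ users with rate limits $e_t$. User 1 is separate from these groups. He has demand $\alpha$ and rate limit $\alpha/k$ in each of the $km$ slots.

For $\sigma\in B_1\times\dots\times B_k$, give demand $0$ to the users attached to $\sigma_1,\dots,\sigma_k$, and demand $1$ to all other attached users. Fix an $\epsilon$-JDP mechanism, and let $\phi_t(\sigma)=\mathbb E\,r_{1t}$ on this input.

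Changing $\sigma_j$ changes $2a$ demands, and $e^{2a\epsilon}\le K^{1/6}\le\sqrt m$. Thus
$$\phi_t(t,\sigma_{-j})\le\sqrt m\;\phi_t(t',\sigma_{-j})\qquad\text{for all }t,t'\in B_j .$$
Average over $t$, $t'$ and $\sigma_{-j}$, and then sum over $j$. For uniformly random $\sigma$, this gives
$$\mathbb E_\sigma\sum_j\phi_{\sigma_j}(\sigma)\le\frac1{\sqrt m}\,\mathbb E_\sigma\sum_j\sum_{t\in B_j}\phi_t(\sigma)=\frac\alpha{\sqrt m}\le\frac{3\alpha}4 .$$
For some $\sigma$, user 1 therefore receives expected energy at least $\alpha/4$ in slots of price at least $a$. His truthful expected cost is at least $\alpha a/4$.

The feasible profile $y=(\alpha/k)\sum_je_{\sigma_j}$ has bill $\alpha^2/k$. In the full model, user 1 can report $(\alpha,y)$, which forces the assignment $y$ and incurs no penalty. In the limited model, he can report truthfully and charge $y$. The penalty is then at most $\kappa(\|y\|^2+\|r_1\|^2)\le2\kappa\alpha^2/k$. ■

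The second bound shows that a false demand lets a user spread his deviation over many slots. This weakens the penalty by a factor of order $T$. Define
$$R=\min\{N,\ N^2T/\kappa\},$$
with $R=N$ when $\kappa=0$.

**Lemma 14.** *If $\epsilon\le1$, then $\eta_{\rm lim}\ge R/3072$.*

*Proof:* Set
$$a=\min\{n-1,\lfloor1/\epsilon\rfloor\},\qquad D=1+\frac\kappa{T-1},\qquad d=\min\Big\{\frac12,\frac a{16D}\Big\}.$$
Note that $a\ge N/2$. Take $b_1=0$ and $b_t=a/2$ for $t\ge2$. Let $v=\frac d{T-1}\sum_{t\ge2}e_t$. User 1 has demand $d$ and rate limits $de_1+v$. Another $a$ users have rate limits $e_1$ and a common demand $j\in\{0,1\}$.

Fix an $\epsilon$-JDP mechanism, and let $\phi_j=\mathbb E\,r_{11}/d$ on input $j$. Since $a\epsilon\le1$, we have $\phi_0\le e\,\phi_1$. Hence $\phi_0\le3/4$ or $\phi_1\ge1/4$.

Suppose $\phi_0\le3/4$. On input $0$, the truthful expected cost is at least $(ad/2)(1-\phi_0)\ge ad/8$. Reporting demand $2d$ forces the assignment $de_1+v$. Charging $de_1$ then costs $Dd^2$, including the penalty.

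Suppose $\phi_1\ge1/4$. On input $1$, the truthful expected cost is at least $(ad/2)(1+\phi_1)\ge ad/2+ad/8$. Reporting demand $0$ forces the assignment $0$. Charging $v$ then costs at most $ad/2+Dd^2$.

In either case the gain is at least
$$\frac{ad}8-Dd^2\ge\frac{ad}{16}=\min\Big\{\frac a{32},\frac{a^2}{256D}\Big\}.$$
The claim follows from $D\le3\max\{1,\kappa/T\}$, $a\ge N/2$ and $N\ge1$. ■

The third bound does not use privacy. A false rate limit lets a user commit to a profile, as a Stackelberg leader would. In the instance below, the mediator cannot give both users a leader's payoff.

**Lemma 15.** *For every $\kappa\ge0$, there is a base price for which no mechanism is $(1/45000)$-truthful in the full model.*

*Proof:* Use two slots with base prices $0$ and $2$. Users 1 and 2 have demand $1$ and rate limits $(1,\frac12)$ and $(1,\frac16)$, respectively. Their feasible profiles are $(\frac12+\alpha_i,\frac12-\alpha_i)$, with $\alpha_1\in[0,\frac12]$ and $\alpha_2\in[\frac13,\frac12]$. The bill of user $i$ is $2-2\pi_i$, where
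$$\pi_i=\alpha_i(1-\alpha_1-\alpha_2).$$
A user can *commit* to any feasible profile by reporting it as his vector of rate limits. Suppose that $M$ is $2\xi^2$-truthful, with $\xi=1/300$.

First consider the input in which user $j$ is committed to $\alpha_j$ and the other user $i$ has his original specification. Then
$$\pi_i=\frac{(1-\alpha_j)^2}4-\Big(\alpha_i-\frac{1-\alpha_j}2\Big)^2 .$$
If $(1-\alpha_j)/2$ is feasible for user $i$, he can commit to it. Truthfulness then bounds the expectation of the last square by $\xi^2$. Thus $\mathbb E\alpha_i\le(1-\alpha_j)/2+\xi$, and
$$\mathbb E\pi_j\ge\alpha_j\big((1-\alpha_j)/2-\xi\big).$$

This applies to the commitments $\alpha_1=\frac13$ and $\alpha_2=\frac12$. Each is a possible deviation from the original input, so on that input
$$\mathbb E\pi_1\ge\tfrac19-\tfrac\xi3-\xi^2,\qquad\mathbb E\pi_2\ge\tfrac18-\tfrac\xi2-\xi^2 .$$
On the other hand, every feasible schedule satisfies
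$$4\pi_1+\pi_2=4\big(\alpha_1+\tfrac{\alpha_2}4\big)(1-\alpha_1-\alpha_2)\le\big(1-\tfrac34\alpha_2\big)^2\le\tfrac9{16}.$$
Together these require $\frac{11}6\xi+5\xi^2\ge\frac49+\frac18-\frac9{16}=\frac1{144}$, which fails for $\xi=1/300$. ■

### B. Tradeoffs between truthfulness and privacy

**Theorem 16** (Optimal truthfulness)**.** *There are universal constants $c_0,C_0>0$ such that the following holds in the original units. Let $n,T\ge2$, $\mu,E_{\max},\epsilon>0$ and $\lambda\ge0$, and define $K,\Gamma,N$ by (1).*

1) *In the full model,*
$$c_0\,\mu E_{\max}^2\,\Gamma\le\eta_{\rm full}\le31\,\mu E_{\max}^2\,\Gamma .$$

2) *The same upper bound always holds for $\eta_{\rm lim}$. So does the lower bound, if $\epsilon\le1$ and $\lambda\le\mu\Gamma K^{1/3}$.*

3) *If $\epsilon\le1$, then with $R=\min\{N,N^2T\mu/\lambda\}$,*
$$c_0\,\mu E_{\max}^2\,R\le\eta_{\rm lim}\le C_0\,\mu E_{\max}^2\,R\,\ln^2T .$$

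*Proof:* Work in normalized units, and let $a$ and $k$ be as in Lemma 13. Then $\Gamma<13+12a$.

1) If $n\epsilon<1$, then $\ln K=\ln(1+n\epsilon)\ge n\epsilon\ln2$, and Proposition 11 gives $\eta_{\rm full}\le n\le2\Gamma$.

If $n\epsilon\ge1$, then $K\ge2$, and we run Algorithm 1 with $L=K$. Either $L=T$ or $n/L\le1/\epsilon$. Theorems 7 and 10 give
$$\eta_{\rm full}\le2+(13+12\ln K)/\epsilon\le31\,\Gamma .$$

For the lower bound, if $a=0$, then $\Gamma<13$ and Lemma 15 suffices. If $a\ge1$, then $\Gamma\le25a$, and Lemma 13 with $\alpha=1/8$ gives $\eta_{\rm full}\ge a/64$.

2) The upper bound follows from $\eta_{\rm lim}\le\eta_{\rm full}$. For the lower bound, assume $\epsilon\le1$ and $\kappa\le\Gamma K^{1/3}$.

If $a=0$, then $\Gamma<13$ and $\kappa\le13T$. Hence $R\ge1/13$, and Lemma 14 suffices.

If $a\ge1$, then $k\ge K^{1/3}/2$ gives $(1+2\kappa)/k\le1+4\Gamma\le101a$. Lemma 13 with $\alpha=1/808$ yields $\eta_{\rm lim}\ge\alpha a/8\ge\alpha\Gamma/200$.

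3) The lower bound is Lemma 14. If $n\epsilon<1$, then $N=n$, and Proposition 11 gives $\eta_{\rm lim}\le R$. Otherwise $N=1/\epsilon\ge1$, and we run Algorithm 1 with $L=T$. The two parts of Theorem 10 bound the gain by $O(N\ln T)$ and, when $\kappa>0$, by $O(N^2T\ln^2T/\kappa)$. The smaller of these is $O(R\ln^2T)$. ■

*Remark 17.* The bound of [9] improves as $\epsilon$ decreases, which suggests that stronger privacy brings more truthfulness at the expense of accuracy. The optimal bound behaves in the opposite way. In the full model with $\epsilon\le1$ and $n\ge T/\epsilon$, it is of order $\mu E_{\max}^2\ln T/\epsilon$. For the valley-filling objective, the guarantees of Theorem 10 and Proposition 12 both improve as $\epsilon$ increases.

## V. Conclusions and future work

In the charging game of [9], a jointly private mediator can keep the gain from manipulation bounded independently of the fleet size and the base price. When whole specifications are private and manipulable, we determined the optimal gain up to a universal constant for all $n,T\ge2$, all privacy levels and all penalty weights.

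When only demands are private and manipulable, our bounds for $\epsilon\le1$ match up to a constant for moderate penalties, and for all penalties at any fixed horizon. A gap of up to $O(\ln^2T)$ remains when $\lambda>\mu\Gamma K^{1/3}$, and we have no matching lower bound in that model for $\epsilon>1$. It also remains to treat nonlinear prices and to account for inexact solution of the program in Algorithm 1.
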